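# Loss-Optimal Program Search in Linear Time and Logarithmic Memory

Claude

*Autonomous unpublished manuscript*

## Abstract

We study the memory needed to list the programs of a probabilistic context-free grammar (PCFG) from most to least likely. Heap Search and its constant-delay successor Eco Search store every program they output. We introduce **Lattice Search**, which for any fixed PCFG outputs the first $t$ programs, in exact order, with $O(t)$ operations and $O(\log t)$ bits of memory. Both bounds are optimal. With polylogarithmic memory we obtain constant worst-case delay and can jump to any position in polylogarithmic time, which gives loss-optimal parallel search without communication. When the grammar is part of the input, exact jumps are NP-hard. For that setting we introduce **Quantile Search**, which places every program of rank at most $t$ no later than $1+\varepsilon$ times its rank. Its memory and access time are polynomial in the grammar size, $\log t$ and $1/\varepsilon$.

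## 1 Introduction

Many program synthesizers work in two stages. A learned model labels a grammar with probabilities, and a search algorithm then tries programs until one fits the examples. Fijalkow et al. (2022) formalised the second stage as *distribution-based search*. Their main theorem says that Heap Search is *loss optimal*: it minimises the expected number of tries. It takes $O(\log t)$ operations to produce its $t$-th program. Matricon et al. (2025) reduced this delay to a constant with Eco Search. Both bounds treat the grammar as fixed.

Both algorithms keep all their past outputs, so their memory grows linearly with the length of the search. SQRT Sampling, also due to Fijalkow et al., keeps nothing, but it repeats programs and is not loss optimal. We show that there is no need to choose: exact optimality is compatible with a constant number of machine words.

**Our contributions:**

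- Lattice Search, a loss-optimal algorithm with optimal time and memory for every fixed PCFG (Theorem 1).
- Quantile Search, which is polynomial in the size of the grammar and nearly optimal for each individual program (Theorem 2).
- Direct access to an exact optimal order, giving constant worst-case delay and optimal parallel search (Theorem 3).

For a fixed grammar, the exact algorithms compare as follows.

| Algorithm | Operations per program | Memory after $t$ programs |
|---|---|---|
| Heap Search | $O(\log t)$ | $\Omega(t)$ words |
| Eco Search | $O(1)$ | $\Omega(t)$ words |
| Theorem 1 | $O(1)$ amortised | $O(\log t)$ bits |
| Corollary 1 | $O(1)$ worst case | $(\log t)^{O(1)}$ bits |

## 2 Distribution-based search with bounded memory

A PCFG has a set $\Gamma$ of non-terminals, an initial non-terminal $S$, and a set $R$ of rules $r:T\to f(T_1,\dots,T_k)$. The rule probabilities $p_r>0$ sum to one at each non-terminal. We assume that all non-terminals are reachable and productive, and identify programs with derivation trees. The probability $\mathcal D(x)$ of a program is the product of the probabilities of its rules.

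It is convenient to use the *costs* $c_r=-\ln p_r$ and $c(x)=-\ln\mathcal D(x)$. We write $N(\tau)$ for the number of programs of cost at most $\tau$.

The *loss* of an algorithm is the expected position at which it first outputs a program drawn from $\mathcal D$. Listing all programs without repetition, by non-decreasing cost, minimises the loss.

**Model.** In Theorems 1 and 3 the PCFG is fixed, has rational probabilities, and generates infinitely many programs (otherwise the claims are trivial). Hidden constants depend on it. We use a word RAM: until the $t$-th output, arithmetic, shifts, Boolean operations and comparisons on $O(\log t)$-bit integers cost one operation. In such bounds $\log t$ means $\log(t+2)$.

The $t$-th program may have $t$ nodes, so outputs must be succinct. Heap Search and Eco Search return pointers into their memory. We return a self-contained description of $O(\log t)$ bits, from which the tree can be built in time linear in its size.

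**Two examples.** Consider first the rules
$$S\to^{1/2} f(S),\quad S\to^{1/2} a(T),\quad T\to^{1/3} g(T),\quad T\to^{2/3} b(U),\quad U\to^{1/5} h(U),\quad U\to^{4/5} x .$$
The program $f^i a\, g^j b\, h^k x$ has probability proportional to $1/(2^i3^j5^k)$. Optimal search is therefore Hamming's problem of listing the numbers $2^i3^j5^k$ in order. All costs are distinct, and the classical solution keeps growing queues (Dijkstra, 1976).

Now consider $S\to f(S,A)\mid g(S,A)\mid x$ and $A\to y$. Here there are few distinct costs, each typically shared by many programs. The difficulty is to list those programs quickly. For instance, a backtracking search on leftmost derivations rewrites a long forced suffix $y\cdots y$ for every output.

Every grammar behaves like one of these two examples.

## 3 Exact methods and the Lattice Search algorithm

A *loop at $T$* is a derivation tree from $T$ with exactly one unexpanded leaf, the hole, which is labelled $T$ and is not the root. It is *simple* if $T$ does not occur strictly between the root and the hole. A grammar is *thick* if some non-terminal has two simple loops, and *thin* otherwise.

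In a **thin** grammar, a program is given by one of finitely many templates and a vector of exponents, as in the first example. We must sort the integer points of a box by a linear form without storing them.

We do this with a chain of sets $\{0\}=Q_0\subseteq\dots\subseteq Q_d$ ending with the box. Each $Q_j$ is cut into consecutive windows, and each window is covered by a constant number of translates of $Q_{j-1}$. The translations are computed by a formula. Hence a constant number of generators for $Q_{j-1}$ can be merged into a generator for $Q_j$. A packing argument shows that the total work is linear.

In a **thick** grammar, the first $t$ programs have size $O(\log t)$. The cost of a program depends only on its *count vector*, which records how often each rule is used. Only polylogarithmically many such vectors occur, so they can be ordered by exhaustive search.

For each vector we traverse a search tree whose leaves are the corresponding programs. We choose the order of expansion so that all long runs of forced moves are periodic, and perform each run with a constant number of word operations.

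**Theorem 1.** *For every fixed PCFG, Lattice Search is loss optimal: it lists all programs, without repetition, from most to least likely. It is deterministic, and for every $t$ it produces its first $t$ outputs with $O(t)$ operations and $O(\log t)$ bits of memory.*

Appendix A establishes the facts we need about grammars, and Appendix B gives the algorithm and the proof. The order is exact, with no rounding error. The theorem also holds for arbitrary real probabilities if the sign of an integer combination of costs can be tested in one operation.

Neither bound can be improved. Each output takes an operation. A deterministic algorithm with $t$ distinct outputs passes through $t$ distinct configurations, so it needs $\Omega(\log t)$ bits.

## 4 Approximate methods and the Quantile Search algorithm

The constants in Theorem 1 grow very quickly with the grammar. The theorem therefore says little about large grammars, including the depth-bounded ones common in practice. In this section the PCFG is part of the input. Its size $g$ is the number of rules plus the sum of their arities.

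**Proposition 1.** *Unless $\mathrm P=\mathrm{NP}$, no polynomial-time algorithm takes an acyclic PCFG with rational probabilities and an integer $t$ in binary, and returns a program with the $t$-th largest probability (counted with multiplicity).*

*Proof.* Subset Product asks whether some subfamily of the positive integers $a_1,\dots,a_m$ has product $b$. It is NP-complete (Garey and Johnson, 1979). Give $T_i\to f(T_{i+1})$ probability $a_i/(a_i+1)$, give $T_i\to f'(T_{i+1})$ probability $1/(a_i+1)$, and add $T_{m+1}\to x$. The programs from $T_1$ have probabilities $\prod_{i\in I}a_i/\prod_i(a_i+1)$, for $I\subseteq\{1,\dots,m\}$. Binary search on $t\le 2^m$ solves the instance. ∎

A small relaxation removes this obstacle. Define $\operatorname{rank}(x)=N(c(x))$, the number of programs at least as likely as $x$. Without ties, this is the position at which Heap Search outputs $x$.

Quantile Search compiles the grammar into a small circuit of disjoint unions and products. It represents the list at each gate by blocks of geometrically growing length, and treats all members of a block as having the same cost. A program can use a gate exponentially many times, so the errors could be expected to accumulate. The key point is that an inequality of the form
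$$\text{estimated count}\le(\text{true count})^p$$
survives both unions and products with the *same* exponent $p$. The error in the exponent therefore depends only on the depth of the circuit.

**Theorem 2.** *Given any PCFG of size $g$, a budget $t\ge2$ and $\varepsilon\in(0,1]$, Quantile Search deterministically builds a representation of a list of distinct programs such that:*

1. *every program $x$ with $\operatorname{rank}(x)\le t$ appears at a position at most $(1+\varepsilon)\operatorname{rank}(x)$;*
2. *the program at any given position can be retrieved, as a straight-line program for a word listing its rules.*

*The construction time, the memory and the retrieval time are polynomial in $g$, $\log t$ and $1/\varepsilon$, counting each stored cost and each addition or comparison of costs as one unit.*

The proof is in Appendix C. The guarantee holds for each program separately, so it does not assume that the target is drawn from $\mathcal D$.

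If there are at most $t$ programs, the loss is at most $1+2\varepsilon$ times the optimum. Indeed, suppose a class of tied programs occupies positions $a+1,\dots,a+m$ in an optimal order. In our list its members have distinct positions, all at most $(1+\varepsilon)(a+m)$. Their average position thus exceeds the optimal average $a+(m+1)/2$ by at most $\varepsilon(a+m)$.

## 5 Parallel implementations

We return to a fixed PCFG. The grammar splitter of Fijalkow et al. gives each processor a sub-grammar of roughly equal probability mass. This does not ensure that the processors jointly try the most likely programs first. We divide the *positions* of an optimal order instead.

**Theorem 3.** *For every fixed PCFG there is an ordering $x_1,x_2,\dots$ of all programs by non-increasing probability with the following property. Given $t$ and $L$, the programs $x_{t+1},\dots,x_{t+L}$ can be output in order with $O(L)+(\log(t+L))^{O(1)}$ operations and $(\log(t+L))^{O(1)}$ bits of memory.*

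Words here have $O(\log(t+L))$ bits. The proof is in Appendix D.

Given $k$ processors, let processor $j$ compute $x_j,x_{j+k},x_{j+2k},\dots$, one program per round. No communication is needed. After $m$ rounds, exactly the $km$ most likely programs have been tried. No method making $k$ tries per round covers more probability, so the expected number of rounds is minimal.

**Corollary 1.** *Every fixed PCFG has a loss-optimal algorithm with constant worst-case delay that uses $(\log t)^{O(1)}$ bits until its $t$-th output.*

*Proof.* Cut the positions into blocks, where the block following position $t$ has length $\lceil\log(t+2)\rceil^\kappa$. For a large enough constant $\kappa$, Theorem 3 computes a block in time linear in its length. Consecutive lengths are within a constant factor. So while one block is output from a buffer, a constant number of operations per output suffices to compute the next. ∎

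## 6 Discussion

### 6.1 Related work

The closest works are Heap Search (Fijalkow et al., 2022), Bee Search (Ameen and Lelis, 2023) and Eco Search (Matricon et al., 2025). The extended version of the last paper also corrects Heap Search on cyclic grammars. All three store their outputs. Recursive best-first search (Korf, 1993) saves memory by repeating work. Schroeppel and Shamir (1981) list subset sums in order with square-root memory.

Bounded memory has also been studied in password and key search. Narayanan and Shmatikov (2005) and Martin et al. (2015) index candidates after discretising their costs. David and Wool (2017) give a near-optimal order for product distributions. Discretising costs does not by itself control ranks, since many programs can have nearly equal costs.

Our proofs draw on several established ideas.

- **Thick grammars.** The thin/thick distinction is the familiar dichotomy between polynomial and exponential growth. Grouping by counts and indexing within a group go back to enumerative coding (Cover, 1973). Removing unary paths from a search tree is a standard route to constant amortised time (Ruskey, 2003).
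- **Thin grammars.** Lemma 4 uses successive minima and rounding in a basis, in the manner of Babai (1986). It is related to the three-gap theorem, whose direct analogues fail in higher dimension (Haynes and Marklof, 2020). The dyadic cells of Lemma 7 follow Cook et al. (1992).
- **Quantile Search.** Rounding counts instead of costs comes from approximate knapsack counting (Gopalan et al., 2011). Tziavelis et al. (2023) compute an individual approximate quantile of a fixed acyclic join, whereas Theorem 2 gives one repetition-free list for a recursive grammar. The decomposition by Strahler number follows Esparza et al. (2010).

### 6.2 Contributions and outlook

For a fixed PCFG, optimal loss, optimal time and optimal memory can be achieved together. For variable grammars, polynomial resources suffice to come within a factor $1+\varepsilon$ of every rank.

These results are theoretical, and we report no experiments. They bound the cost of generating programs, not of evaluating them. Bottom-up methods also use their memory to cache evaluations and discard equivalent programs. How much of that benefit can be kept with a small cache remains open.

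## Appendix A. Grammars and costs

Let $c_*$ be the least positive cost of a rule.

**Lemma 1.** *Every loop costs at least $c_*$. For a fixed grammar, a program $x$ has $O(1+c(x))$ nodes.*

*Proof.* A rule of cost zero is the only rule of its non-terminal. Such rules cannot form a cycle, since the non-terminals on it would not be productive. This proves the first claim. It also bounds by a constant the size of any connected set of zero-cost nodes. At most $c(x)/c_*$ nodes have positive cost, and deleting them leaves $O(1+c(x))$ connected pieces. ∎

**Lemma 2.** *Fix a PCFG with rational probabilities. Given $B\ge2$, one can compute integers $\hat c_r$ of $O(\log B)$ bits such that, for all $z\in\mathbb Z^R$ with $\|z\|_\infty\le B$,*
$$c\cdot z>0\iff \hat c\cdot z>|R|B .$$
*This takes $(\log B)^{O(1)}$ operations and $O(\log B)$ bits.*

*Proof.* By the theory of linear forms in logarithms (Baker, 1975, Theorem 3.1), there is an integer $\kappa$, depending only on the $p_r$, such that $c\cdot z=0$ or $|c\cdot z|\ge B^{-\kappa}$. Put $\Lambda=3|R|B^{\kappa+1}$. Compute integers with $|\hat c_r-\Lambda c_r|\le1$ by summing $O(\log B)$ terms of $-\ln p=\sum_{i\ge1}(1-p)^i/i$ in fixed-point arithmetic.

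Then $|\hat c\cdot z-\Lambda\, c\cdot z|\le |R|B$. So $\hat c\cdot z\ge2|R|B$ when $c\cdot z>0$, and $\hat c\cdot z\le|R|B$ otherwise. ∎

Applying the test to $z$ and $-z$ gives the exact sign of $c\cdot z$ in constant time.

A *template of dimension $d$* is a fixed expression built from rules and $d$ iterated loops $\alpha_1^{m_1},\dots,\alpha_d^{m_d}$. It defines a program for every $m\in\mathbb N^d$. The count vector and the cost of that program are affine functions of $m$.

**Lemma 3.**

1. *In a thick grammar, $N(\tau)\ge2^{\Omega(\tau)}$ for large $\tau$.*
2. *A thin grammar has a finite list of templates such that every program arises from exactly one template and one exponent vector. If $d$ is their largest dimension, then $N(\tau)=\Omega(\tau^d)$ for large $\tau$.*

*Proof.* (1) Let $\alpha\ne\beta$ be simple loops at $T$. By iterating $\alpha$, choose a program $y$ from $T$ with more nodes than either loop. For $u\in\{\alpha,\beta\}^m$, the tree $u(y)$ determines $u$. To recover it, follow the largest child from the root until the subtree has the size of $y$, and cut this path at the occurrences of $T$. Placing these trees in a fixed context from $S$ gives $2^m$ programs of cost $O(m+1)$.

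(2) Let $L(T,U)$ be the set of programs from $T$ that use no non-terminal of $U$. We construct templates for it by downward induction on $U$. The set is empty if $T\in U$.

Otherwise, let $L'$ consist of its programs in which $T$ occurs only at the root. This is the disjoint union, over the rules of $T$, of the sets
$$f\big(L(T_1,U\cup\{T\}),\dots,L(T_k,U\cup\{T\})\big),$$
so it has templates by induction.

Cutting any other program of $L(T,U)$ at a highest non-root occurrence of $T$ exhibits a simple loop at $T$ that avoids $U$. If there is no such loop, then $L(T,U)=L'$. If there is one, say $\alpha$, it is unique, so $L(T,U)$ consists of the programs $\alpha^m(y)$ with $m\ge 0$ and $y\in L'$. This expression is unique, because no member of $L'$ has the form $\alpha(y')$.

Take $T=S$ and $U=\emptyset$. A template of dimension $d$ alone contributes $\Omega(\tau^d)$ programs to $N(\tau)$. ∎

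## Appendix B. Lattice Search

### B.1 Sorting a box with a constant number of registers

For $w\in\mathbb R^d$, call $w(x)=w\cdot x$ the *weight* of $x$. In this subsection, norms are maximum norms and constants depend only on $d$.

**Lemma 4.** *Fix $d\ge1$. For all $n\ge1$ and $w\in\mathbb R^d$, the box $K=\{-n,\dots,n\}^d$ can be listed without repetition, by non-decreasing weight, with $O(n^d)$ operations and $O(1)$ registers. All integers involved have absolute value $(2n)^{O(1)}$, and $w$ is accessed only through signs of weights of integer vectors.*

*Proof.* Assume first that the coordinates of $w$ are linearly independent over $\mathbb Q$, so that distinct integer points have distinct weights.

**The chain.** For $j=1,\dots,d$, let $v_j$ be the point of least positive weight in $K\setminus\operatorname{span}(v_1,\dots,v_{j-1})$. Put $\delta_j=w(v_j)$ and $\delta_{d+1}=\infty$, so that $\delta_1<\dots<\delta_{d+1}$. Define
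$$Q_j=\{x\in K:|w(x)|<\delta_{j+1}\}.$$
Since $K=-K$, minimality gives $Q_j\subseteq\operatorname{span}(v_1,\dots,v_j)$. In particular $Q_0=\{0\}$. Also $Q_d=K$.

**Covering.** Consider the larger set
$$Y_j=\{y\in\mathbb Z^d:\|y\|\le(d+2)n,\ |w(y)|<(d+1)\delta_{j+1}\}.$$
Classify its points by $\lfloor y_1/n\rfloor,\dots,\lfloor y_d/n\rfloor$ and, when $j<d$, by $\lfloor w(y)/\delta_{j+1}\rfloor$. There are at most $C=(2d+5)^d(2d+2)$ classes. Two points in one class differ by an element of $Q_j$. If $F_j$ contains one point from each class, then
$$Y_j\subseteq F_j+Q_j,\qquad |F_j|\le C. \tag{1}$$

**Windows.** For $j\ge1$, let $u_j$ be the heaviest point of $Q_j$, and put
$$m_j=\lceil w(u_j)/\delta_j\rceil,\qquad s_j=w(u_j)/m_j .$$
As $v_j\in Q_j$, we have $\delta_j/2\le s_j\le\delta_j$. Write $u_j=\sum_{l\le j}\lambda_{jl}v_l$ with rational coefficients. For $|i|\le m_j$, define the integer point
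$$a_j(i)=\sum_{l\le j}\lfloor i\lambda_{jl}/m_j\rfloor\,v_l .$$
The difference $(i/m_j)u_j-a_j(i)$ is a combination of $v_1,\dots,v_j$ with coefficients in $[0,1)$. Therefore
$$\|a_j(i)\|\le(d+1)n,\qquad is_j-d\delta_j<w(a_j(i))\le is_j. \tag{2}$$
The windows $W_j(i)=\{x\in Q_j: is_j\le w(x)<(i+1)s_j\}$, for $|i|\le m_j$, partition $Q_j$. By (2), $W_j(i)-a_j(i)\subseteq Y_{j-1}$. Hence (1) gives
$$W_j(i)\subseteq a_j(i)+F_{j-1}+Q_{j-1}. \tag{3}$$

**The generator.**

```
List(0): yield 0
List(j): for i = -m_j, ..., m_j:
             for each f in F_{j-1}, start a copy of List(j-1)
                 whose outputs are translated by a_j(i) + f
             merge these streams by weight, skipping duplicates
             yield those points that belong to W_j(i)
```

By (3) and induction, `List(j)` lists $Q_j$ in increasing order. It runs at most $C$ copies of `List(j-1)` at once, so `List(d)` uses $O(1)$ registers. Duplicates are consecutive in the merge. Window membership takes a constant number of sign tests, since $w(x)\ge is_j$ means $w(m_jx-iu_j)\ge0$.

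The running time of `List(j)` is thus $O(m_j)$ times that of `List(j-1)`. In total it is $O(m_1\cdots m_d)$.

**Packing.** Let $0\le i\le m_j$. By (2), the weights in $a_j(i)+Q_{j-1}$ lie in the open interval
$$\big(is_j-(d+1)\delta_j,\ is_j+\delta_j\big).$$
Since $0\le is_j\le w(u_j)<\delta_{j+1}$, this translate is contained in $Y_j$. The interval has length $(d+2)\delta_j\le(2d+4)s_j$. So the translates with $i$ divisible by $2d+4$ are pairwise disjoint. With (1), this gives
$$\frac{m_j}{2d+4}\,|Q_{j-1}|\le|Y_j|\le C\,|Q_j| .$$
Multiplying over $j$ yields $m_1\cdots m_d=O(|K|)=O(n^d)$.

**Preprocessing.** The points $v_j,u_j$ and the sets $F_j$ are found by a constant number of scans of the box of radius $(d+2)n$. The integer $m_j$ is the least $m$ with $w(mv_j-u_j)\ge0$. It is $O(n^d)$, so linear search finds it. Cramer's rule gives the $\lambda_{jl}$. All integers are bounded by $(2n)^{O(1)}$, independently of $w$.

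**Arbitrary weights.** Answer each sign test on $z$ by the sign of the first non-zero entry of $(w(z),z_1,\dots,z_d)$. Only a fixed finite set of vectors can be tested. On this set, the answers agree with those for $w'=w+(\eta,\eta^2,\dots,\eta^d)$ when $\eta>0$ is small. For all but countably many $\eta$, the coordinates of $w'$ are linearly independent over $\mathbb Q$. So the analysis applies, and the resulting order refines the order by $w$. ∎

### B.2 Listing the programs with a given count vector

For $z\in\mathbb N^R$, let $b_T(z)$ be the number of occurrences of $T$ as a left-hand side minus its number of occurrences as an argument, each rule $r$ being counted $z_r$ times. The *support* of $z$ is the set of rules with $z_r>0$.

Call $T$ *pending* if $b_T(z)>0$, and *active* if it is the left-hand side of a rule in the support. The graph $H(z)$ has an edge from the left-hand side of each rule in the support to each of its arguments.

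The vector $z$ is *feasible* if it counts the rules of a forest of complete derivation trees. Such a forest has exactly $b_T(z)$ roots labelled $T$. We use the following criterion, which is the reachability theorem for communication-free Petri nets stated for grammars.

**Lemma 5** (Esparza, 1997). *A vector $z$ is feasible if and only if $b(z)\ge0$ and every active non-terminal is reachable in $H(z)$ from a pending one.*

For a fixed grammar this is a constant-time test. Writing $e_S$ and $e_r$ for unit vectors, the count vectors of programs are the feasible $z$ with $b(z)=e_S$.

We describe a program by a sequence of rules. Each rule is applied to the most recently created hole labelled by its left-hand side, with the arguments of a rule created in a fixed order. One stack per non-terminal decodes the sequence in linear time. We store the sequence as an integer in base $\beta$, a power of two larger than $|R|$.

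**Lemma 6.** *Fix a grammar, and consider a count vector of programs with $n$ nodes. The programs with this vector are the leaves of a search tree with the following properties.*

1. *Nodes are labelled by feasible vectors, and the label of a node determines the labels of its children.*
2. *A depth-first traversal visits any $L$ consecutive leaves in $O(L+n)$ operations, using $O(1)$ registers of $O(n)$ bits.*

*Proof.* A node is a partial derivation, labelled by the vector $z$ of rules still to be used. Its holes are counted by $b(z)$, and it is a leaf when $z=0$. A rule $r$ in the support is *legal* if its left-hand side is pending and $z-e_r$ is feasible. These are exactly the rules whose application leaves a completable derivation.

**Choosing a hole.** Let $z\ne0$. Choose a strongly connected component $X$ of active non-terminals that has no incoming edge in $H(z)$. By Lemma 5,
$$q=\sum_{T\in X}b_T(z)\ge1 .$$
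A rule in the support with left-hand side in $X$ is *inner* if it has an argument in $X$, and is an *exit* otherwise. An exit exists: take a deepest node labelled in $X$ in a forest realising $z$. Let $T^*$ be the left-hand side of an exit. We make the choices of $X$ and $T^*$ depend only on the support.

Let $T$ be a pending member of $X$ whose distance to $T^*$ in $H(z)$ is least, with ties broken in a fixed way.

*Claim: every inner rule of $T$ is legal, and if $q\ge2$ so is every exit of $T$.*

Applying such a rule $r$ keeps $b\ge0$. The only edges that can disappear lead from $T$ to arguments of $r$, and those arguments are now pending. Only $T$ can cease to be pending. It therefore suffices to show that $T$ remains reachable from a pending non-terminal. In both cases some $T'\in X$ is pending after the move. A shortest path from $T'$ to $T$ in $H(z)$ uses no edge leaving $T$, so it survives. This proves the claim.

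**The children.** There are three kinds of internal node.

- **(a)** There is no inner rule, so $X=\{T\}$, and $T$ has just one rule $r$ in the support. Then $b_T(z)=z_r$. The only child is obtained by applying $r^{z_r}$.
- **(b)** We have $q=1$, and each member of $X$ has exactly one inner rule, which has exactly one argument in $X$. These rules form a cycle $r_1,\dots,r_l$ starting at $T$. The only child is obtained by applying $(r_1\cdots r_l)^m$, where $m=\min_i z_{r_i}$.
- **(c)** In all other cases there is one child for each legal rule of $T$.

Every step in (a) is forced. So is every step in (b): taking an exit instead would leave an active member of $X$ but no pending one, contradicting Lemma 5. Thus the leaves are exactly the required programs, each appearing once, and property 1 holds. Moves (a) and (b) both shrink the support.

**Unary paths are short.** Consider a path of nodes of kind (c) that have one child each and all have the same support.

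Suppose there is no inner rule. Then $T$ has at least two exits, so $q\ge2$. Both are legal by the claim, and no such path exists.

Otherwise every member of $X$ has an inner rule. By the claim, each step of the path applies the unique inner rule of the current $T$. In particular, $q$ never decreases.

At most $|\Gamma|$ nodes of the path have $q=1$. If there were more, the pending member of $X$ would repeat. It would trace a cycle of unique inner rules, each with one argument in $X$. By strong connectivity this cycle would cover $X$, and the nodes would be of kind (b).

At most $|\Gamma|$ nodes of the path have $q\ge2$. At such a node $T\ne T^*$, since otherwise an exit would give a second child. The unique inner rule of $T$ then has an argument in $X$ closer to $T^*$. So the distance from the chosen non-terminal to $T^*$ decreases at each step.

Along a branch there are at most $|R|$ non-empty supports. Every path of one-child nodes therefore has at most $|R|(2|\Gamma|+1)$ nodes.

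**Complexity.** Consider $L$ consecutive leaves. The paths to the first and the last have $O(n)$ nodes. The other nodes visited form complete subtrees with at most $L$ leaves in total. As unary paths have bounded length, there are $O(L)$ of them.

Each move takes constant time. To append $m$ copies of a block of $l$ digits, shift the current sequence and add the block multiplied by $(\beta^{lm}-1)/(\beta^l-1)$. A move of kind (c) is undone by reading the last digit, which also tells us which sibling comes next. A branch contains at most $|R|$ moves of kinds (a) and (b), and we record their positions, blocks and exponents in order to undo them. This uses a constant number of registers. ∎

### B.3 Proof of Theorem 1

Put $\tau_k=2^kc_*$ for $k\ge0$, and $\tau_{-1}=-\infty$. Lattice Search runs in phases. Phase $k$ lists, in order, the programs with cost in $(\tau_{k-1},\tau_k]$. All its comparisons concern integer combinations of rule costs with coefficients $2^{O(k)}$. After $(k+1)^{O(1)}$ operations of preparation, Lemma 2 makes each comparison exact and constant-time.

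Suppose that the $t$-th output occurs in phase $k$. Then $t>N(\tau_{k-1})$.

**Thin grammars.** By Lemma 1, all exponents in phase $k$ are at most $2^k$. For each template, apply Lemma 4 with $n=2^k$, taking the costs of its loops as $w$. A template of dimension zero is a single program. Discard vectors that have a negative coordinate or a cost outside the phase, and merge the constantly many streams. Each output consists of a template number and its exponents.

By Lemma 3, each program of the phase is listed exactly once. Phases $0,\dots,k$ take $O(2^{kd})$ operations and $O(k+1)$ bits, where $d\ge1$ is the largest dimension. The same lemma gives $2^{kd}=O(t)$, and both bounds follow.

**Thick grammars.** By Lemma 1, the programs of phase $k$ have at most $n=O(2^k)$ nodes. Order their count vectors by cost, breaking ties lexicographically. Each successive vector is found by one scan of $\{0,\dots,n\}^R$, using Lemma 5 and a constant number of registers. For each vector, list its programs by Lemma 6.

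Up to the $t$-th output, this takes $O(t)+n^{O(1)}$ operations and $O(n)$ bits. Lemma 3 gives $n=O(\log t)$, so the bounds are $O(t)$ and $O(\log t)$. ∎

## Appendix C. Quantile Search

This appendix proves Theorem 2. All constants are now absolute.

### C.1 From the grammar to a circuit

The *Strahler number* of a leaf is $0$. For any other node it is the largest Strahler number of a child, plus one if that value is attained by at least two children.

Let $h$ be least with $2^h>|\Gamma|t$, and let $\operatorname{rank}(x)\le t$. We bound the shape of $x$, using the fact that deleting a loop lowers the cost.

- **Every downward path has fewer than $2^h$ nodes.** Suppose a non-terminal occurs $m$ times on a path. Replacing the subtree at its first occurrence by the subtree at any occurrence gives $m$ distinct programs of cost at most $c(x)$. Hence $m\le t$.
- **The Strahler number $s$ is at most $|\Gamma|+h$.** If $s\ge|\Gamma|$, then $x$ has $2^{s-|\Gamma|}$ disjoint subtrees of Strahler number $|\Gamma|$. Each has a path with $|\Gamma|+1$ nodes, so contains a loop. Deleting a loop in any one of them gives distinct cheaper programs. Hence $2^{s-|\Gamma|}\le t$.

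Encode a program with root rule $r$ as follows. If one argument $i$ has a larger Strahler number than all the others, write the letter $(r,i)$, then the codes of the other arguments, then the code of argument $i$. Otherwise write $r$ and then the codes of all arguments in order. The code determines the program, and the cost is a sum over its letters.

For $s\le|\Gamma|+h$ we construct sets $E_s(T)$ of codes of programs from $T$ with Strahler number $s$. Sums denote disjoint unions and products denote concatenation. Put
$$A_s(T)=\sum_{s'<s}E_{s'}(T),\qquad M_s(T,T')=\sum_{r:\,T\to f(T_1,\dots,T_k)}\ \sum_{i:\,T_i=T'}(r,i)\prod_{j\ne i}A_s(T_j).$$
Let $B_0(T)$ be the set of rules of $T$ with no argument. For $s\ge1$, let $B_s(T)$ be the sum of $r\,Z_1\cdots Z_k$ over all rules $r:T\to f(T_1,\dots,T_k)$ and all $i<j$, where
$$Z_l=\begin{cases}E_{s-1}(T_l)&l\in\{i,j\},\\ A_{s-1}(T_l)&l<j,\ l\ne i,\\ A_s(T_l)&l>j.\end{cases}$$
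Here $i$ and $j$ are the first two arguments of Strahler number $s-1$. Finally, in matrix notation, set
$$E_s=(I+M_s)(I+M_s^2)(I+M_s^4)\cdots(I+M_s^{2^{h-1}})\,B_s .$$

The nodes of largest Strahler number in a tree form a path from the root. This formula splits that path according to the binary expansion of its length. Each program is therefore produced in at most one way. By the two bounds above, $A_{|\Gamma|+h+1}(S)$ contains every program of rank at most $t$.

Compute the matrix powers by squaring and delete empty gates. The result is a circuit with binary union and product gates, whose inputs are letters or the empty word. Its size and its depth are polynomial in $g$ and $\log t$. Let $\Delta\ge1$ be such a bound on the depth. We regard the elements of a union as tagged by their side, and the elements of a product as pairs.

### C.2 The lists

Put $\eta=\varepsilon/(8\Delta\lceil\log_2t\rceil)$. Divide the positive integers into consecutive *blocks*, where the block starting at $i$ ends at $\lfloor(1+\eta)i\rfloor$. The first block is $\{1\}$.

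At each gate we define a list of all its elements and an estimate $\tilde c(x)\le c(x)$. The estimate is non-decreasing along the list and constant on each block. At an input it is the true cost. At any other gate we proceed in three steps.

1. Form *cells*. For a union, a cell is a block of one child, and it inherits that block's estimate. For a product, a cell is a product of two blocks, and it receives the sum of their estimates.
2. Sort the cells by these provisional estimates, breaking ties lexicographically by block numbers and then by side. Order each cell by the positions of its elements in the children, lexicographically for a product. Concatenate the cells.
3. In each block of the new list, lower all estimates to that of its first element.

At a union, the $i$-th element of a child gets a position at least $i$. At a product, the list extends the coordinatewise order on pairs of positions. Hence
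$$\text{the pair of positions }(i,j)\text{ gets a position at least }ij. \tag{4}$$

### C.3 Correctness proof

For a gate $\gamma$, let $N_\gamma(\tau)$ count its elements with cost at most $\tau$, and let $\tilde N_\gamma(\tau)$ count those with estimate at most $\tau$. We show by induction that, for a gate of depth at most $D$ and every $\tau$,
$$\tilde N_\gamma(\tau)\le N_\gamma(\tau)^{(1+2\eta)^D}. \tag{5}$$
This is clear for inputs. Suppose the two children satisfy $\tilde N_1\le N_1^p$ and $\tilde N_2\le N_2^p$ with $p\ge1$. Let $N'$ count the elements of $\gamma$ whose provisional estimate is at most $\tau$. We claim that $N'\le N_\gamma(\tau)^p$.

For a union, this follows from $N_1(\tau)^p+N_2(\tau)^p\le(N_1(\tau)+N_2(\tau))^p$.

For a product, let $a_1\le a_2\le\cdots$ be the sorted true costs at the first child, and let $\tilde a_1\le\tilde a_2\le\cdots$ be its estimates. Since $i\le\tilde N_1(\tilde a_i)\le N_1(\tilde a_i)^p$, we have $\tilde a_i\ge a_{\lceil i^{1/p}\rceil}$.

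For $y>0$ define $\varphi(y)=N_2(\tau-a_{\lceil y\rceil})$, taken to be $0$ beyond the end of the list. This function is non-increasing, and its integral is $N_\gamma(\tau)$. Element $i$ of the first child contributes $\tilde N_2(\tau-\tilde a_i)\le\varphi(i^{1/p})^p$ pairs to $N'$. Therefore
$$N'\le\int_0^\infty\varphi(u^{1/p})^p\,du=\int_0^\infty p\,\varphi(y)\big(y\varphi(y)\big)^{p-1}dy\le\int_0^\infty p\,\varphi(y)\Big(\int_0^y\varphi\Big)^{p-1}dy=N_\gamma(\tau)^p .$$
The integral step is a classical inequality of Hardy, Littlewood and Pólya. This proves the claim.

Step 3 leaves the count unchanged if $N'\le1$. Otherwise it raises the count to at most $(1+\eta)N'\le(N')^{1+2\eta}$. This proves (5).

Now let $\operatorname{rank}(x)\le t$, and let $\gamma$ be the output gate. The position of $x$ is at most $\tilde N_\gamma(\tilde c(x))\le\tilde N_\gamma(c(x))$. Also $N_\gamma(c(x))\le\operatorname{rank}(x)$ and $(1+2\eta)^\Delta\le1+4\eta\Delta$. By (5), the position is at most
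$$\operatorname{rank}(x)\,t^{4\eta\Delta}\le e^{\varepsilon/2}\operatorname{rank}(x)\le(1+\varepsilon)\operatorname{rank}(x).$$

### C.4 Complexity analysis

The list of Theorem 2 is the output list truncated to its first $2t$ positions. At each gate we store the blocks that start at or before position $2t$. There are $O(\eta^{-1}\log t)$ of them. They end by position $4t$, so their exact lengths follow from the gate sizes capped at $4t$, which we compute bottom-up.

By (4) and its analogue for unions, any cell that starts by position $2t$ is made of stored blocks. Sorting the cells made of stored blocks therefore gives the correct first $2t$ positions, and hence the estimates of the stored blocks of the parent. The construction is polynomial.

To retrieve a position, find its cell, compute the corresponding positions in the children, and recurse. For position $1$, stop and use a precomputed straight-line variable for the first element of that gate.

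By (4), the positions requested at any one depth of the recursion have product at most $2t$. So at most $\log_2(2t)$ of them exceed $1$. The recursion makes $O(\Delta\log t)$ calls, each taking polynomial time. ∎

## Appendix D. Parallel implementation

We use three published results.

- In fixed dimension, the integer points of a rational polytope can be counted in polynomial time (Barvinok, 1994). Bisection then finds such a point if there is one.
- For a rational lattice of rank $d$, one can compute in polynomial time a basis whose Euclidean lengths have product at most $2^{d^2}$ times the covolume (Lenstra et al., 1982).
- On a RAM with $W$-bit words, a set of $m$ words supports insertion and successor queries in $O(1+\log m/\log W)$ operations, deterministically and in linear space (Pătraşcu and Thorup, 2014). Thus $W^{O(1)}$ words can be sorted in linear time, after $W^{O(1)}$ preprocessing.

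### D.1 Listing the points of a polytope

**Lemma 7.** *Fix $d$ and $q$. Let $P$ be the set of integer points of a bounded polytope $\{x\in\mathbb R^d:\ell_1(x),\dots,\ell_q(x)\ge0\}$, where the affine forms $\ell_i$ have $h$-bit integer coefficients. Then $P$ can be listed, in some order, with $O(|P|)+h^{O(1)}$ operations on $O(h)$-bit words and $h^{O(1)}$ bits of memory.*

*Proof.* We may assume $P\ne\emptyset$. For $\sigma\in\mathbb N^q$, let $P_\sigma$ consist of the points with $2^{\sigma_i}\le1+\ell_i(x)<2^{\sigma_i+1}$ for all $i$. These cells partition $P$. Only those with $\|\sigma\|_\infty=O(h)$ can be non-empty, so there are $h^{O(1)}$ to consider. Find a point $x_\sigma$ in each non-empty cell.

Let $A_i$ be the linear part of $\ell_i$. As the polytope is bounded,
$$\|v\|^2=\sum_i(A_iv/2^{\sigma_i})^2$$
defines a Euclidean norm. Compute a reduced basis $b_1,\dots,b_d$ of $\mathbb Z^d$ for this norm. If $v=\sum_j\lambda_jb_j$, Cramer's rule and Hadamard's inequality give $|\lambda_j|\,\|b_j\|\le2^{d^2}\|v\|$.

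Every point of $P_\sigma$ is within distance $\sqrt q$ of $x_\sigma$. We can thus list $P_\sigma$ by testing the candidates
$$x_\sigma+\sum_j\lambda_jb_j,\qquad\lambda_j\in\mathbb Z,\quad|\lambda_j|\le2^{d^2}\sqrt q/\|b_j\| .$$

It remains to count the candidates. At least a constant fraction of them satisfy $|\lambda_j|\le1/(2d\|b_j\|)$ for all $j$. Any such candidate $x$ is within distance $1/2$ of $x_\sigma$, so
$$2^{\sigma_i-1}\le1+\ell_i(x)<2^{\sigma_i+2}\quad\text{for all }i .$$
Since $\ell_i(x)$ is an integer, $x$ lies in $P$, in a cell $P_{\sigma'}$ with $\|\sigma'-\sigma\|_\infty\le1$. Each point of $P$ arises in this way for at most $3^q$ values of $\sigma$. The total number of candidates is therefore $O(|P|)$. ∎

### D.2 Proof of Theorem 3

Put $h=\lceil\log(t+L+2)\rceil$.

**Thick grammars.** Use the order of Theorem 1. The first $t+L$ programs have at most $n=O(h)$ nodes. For every feasible $z\in\{0,\dots,n\}^R$, tabulate the number of leaves below a node labelled $z$ in Lemma 6. This number is $1$ for $z=0$, and otherwise it is the sum over the children. The table has $h^{O(1)}$ entries of $O(h)$ bits.

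Sort the count vectors of programs in this box. Subtracting table entries locates the vector of $x_{t+1}$, and then its leaf. Resume the traversal from there. By Lemma 6, the $L$ outputs take $O(L)+h^{O(1)}$ operations.

**Thin grammars.** We keep the phases of Theorem 1 and specify how ties are broken. Only phases $k=O(h)$ are needed. In phase $k$, apply Lemma 2 with a sufficiently large bound $B=O(2^k)$ that depends only on $k$.

Number the possible pairs of a template and exponents at most $2^k$ by distinct integers $\operatorname{id}(x)\in[0,J)$, using positional notation, with $J=2^{O(k+1)}$. Order the phase by
$$\operatorname{key}(x)=J\,\big(\hat c\cdot z(x)\big)+\operatorname{id}(x),$$
where $z(x)$ is the count vector. Keys are distinct, and by Lemma 2 a cheaper program has a smaller key. This order does not depend on $t$ or $L$.

On each template, the key is an affine function of the exponents with $O(h)$-bit coefficients. By Lemma 2, membership in the phase is also given by affine inequalities with such coefficients. So the programs of one template and one phase whose keys lie in a given interval are the integer points of a polytope as in Lemma 7. Counting and binary search then give the phase and the key of any $x_i$ with $i\le t+L$, in $h^{O(1)}$ operations.

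Choose $M=h^{O(1)}$ larger than this cost and than the additive term of Lemma 7. Split the requested positions into chunks of length $M$, and split further at the $O(h)$ phase boundaries. For each chunk, find its first and last keys, list its programs by Lemma 7, and sort them by key.

A chunk has $h^{O(1)}$ keys of $O(h)$ bits, so sorting takes linear time. Each chunk thus needs $O(M)$ operations and $h^{O(1)}$ bits. There are $L/M+O(h)$ chunks, for a total of $O(L)+h^{O(1)}$ operations. ∎
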